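\documentclass[onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\SD}{\mathsf{SD}}
\newcommand{\Inv}{\mathsf{Inv}}
\newcommand{\pr}{\mathrm{pr}}
\allowdisplaybreaks

\title{A Sublinear Threshold Bound for the Local Leakage Resilience of Shamir's Secret Sharing over Prime Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
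\maketitle

\begin{abstract}
A secret sharing scheme is locally leakage resilient if the secret stays hidden from an adversary who learns a few bits about every share. For the $(n,t)$-Shamir's scheme over prime fields, Zhang, Wang, and Kong proved resilience to one bit per share when $t\ge0.489n$, and later when $t\ge cn$ for any fixed $c>0$. We lower the threshold to $t\ge Cn/\log\log n$, where $C$ is an absolute constant, for every prime $p>n$ and every choice of distinct nonzero evaluation points. More generally, in the same setting the scheme tolerates $m$ leaked bits per share, with statistical error at most $\exp(-4^{-m}t/2)$, whenever $mC^{n/t}\le\log n$. At every constant rate this allows a constant multiple of $\log n$ bits, which is the best possible order. The proof combines a list recovery bound for rational functions with a quantitative inverse theorem for averages over Reed--Solomon codes.
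\end{abstract}

\section{Introduction}

In the threshold schemes of Shamir~\cite{Sha} and Blakley~\cite{Bla}, a secret is divided into $n$ shares so that $t$ of them determine it and $t-1$ of them are independent of it. This guarantee says nothing about an adversary who sees a little of every share, as happens in side-channel attacks. Benhamouda, Degwekar, Ishai, and Rabin~\cite{BDIR} modeled such an adversary by letting it apply an arbitrary function with a short output to each share. A related notion appears in the work of Goyal and Kumar~\cite{GK}.

Much of the subsequent work asks how small $t$ can be if Shamir's scheme over a prime field is to withstand one leaked bit per share. The ratio $t/n=0.907$ of~\cite{BDIR} was lowered in several steps, reaching $0.69$ in~\cite{KK} and $0.668$ in~\cite{Kas} for fields of size $2^{o(n)}$. Sun and Wootters~\cite{SW} and Nguyen~\cite{Ngu} went below $1/2$ by using list recovery of the dual code, and Zhang, Wang, and Kong~\cite{ZWK1} obtained the ratio $0.489$. Hwang et al.~\cite{HMSY} handled every constant ratio for almost all evaluation points over large fields. Finally, Zhang, Wang, and Kong~\cite{ZWK2} proved resilience for $t\ge cn$, for each fixed $c>0$ and all evaluation points, with the optimal error $(2/\pi)^te^{o(n)}$. This settled a conjecture of~\cite{BDIR}.

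The theorem of~\cite{ZWK2} fixes $c$ before $n$ grows. A diagonal argument turns it into some threshold $t=o(n)$, but gives no explicit one. In the other direction, Nielsen and Simkin~\cite{NS} gave an attack at thresholds of order $n/\log n$ over fields of polynomial size. We prove an explicit sublinear bound and also let the number of leaked bits grow. Table~\ref{tab} compares the guarantees.

\begin{table}[t]
\centering
\caption{Guarantees against arbitrary local leakage, for all evaluation points, all primes $p>n$, and large $n$.}
\label{tab}
\begin{tabular}{lll}
\toprule
Result & Threshold $t$ & Bits per share\\
\midrule
Sun--Wootters~\cite{SW} & $(1/2+\delta)n$, any fixed $\delta>0$ & any constant\\
Nguyen~\cite{Ngu} & $(1/2+\delta)n$, any fixed $\delta>0$ & $(\delta/24)\log_2n$\\
Sun--Wootters~\cite{SW}, Nguyen~\cite{Ngu} & $(1/2-\delta)n$, some $\delta>0$ & $1$\\
Zhang--Wang--Kong~\cite{ZWK1} & $0.489n$ & $1$\\
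Zhang--Wang--Kong~\cite{ZWK2} & $cn$, any fixed $c>0$ & $1$\\
\textbf{This work} & $Cn/\log\log n$ & $\sqrt{\log n}$\\
\textbf{This work} & $cn$, any fixed $c>0$ & $C^{-1/c}\log n$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Our Contribution and Main Techniques}

For an integer $m\ge1$, put
\[
\gamma_m=\frac{2^m}{\pi}\sin\frac{\pi}{2^m},\qquad\text{so that}\qquad \frac2\pi=\gamma_1\le\gamma_m\le\exp(-4^{-m}).
\]

\noindent\textbf{Main result.} There is an absolute constant $K$ with the following property. If $0<\varepsilon<1$ and
\[
m\,(K/\varepsilon^6)^{n/t}\le\log n,
\]
then the $(n,t)$-Shamir's scheme is $\gamma_m^{(1-\varepsilon)t}$-resilient against $m$-bit local leakage, for every prime $p>n$ and all distinct nonzero evaluation points (Theorem~\ref{thm:main}). In particular, it is $\exp(-\Omega(t))$-resilient against $1$-bit local leakage as soon as $t\ge Cn/\log\log n$.\medskip

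The base $\gamma_m$ cannot be lowered (Remark~\ref{rem:tight}). At constant rate the order $\log n$ of the leakage cannot be raised, because $\log_2t+O(1)$ bits per share break the scheme~\cite{BS}. We do not close the gap between $n/\log\log n$ and $n/\log n$.

The outline of the proof is that of Zhang, Wang, and Kong~\cite{ZWK2}. They expand the leakage functions in polynomial phases, show that the relevant tuples of phases come from rational functions with a small common denominator, and count these by list recovery. They bound the remaining terms by an inverse theorem, proved by differencing and a four-point test with a dilation. Our task is to make the total loss only exponential in $n/t$ and linear in $m$, on the logarithmic scale. This takes three new ingredients.\medskip

\noindent\textit{List recovery with an unknown denominator.} The count in~\cite{ZWK2} gives $e^{o(n)}$ rational functions for input lists of constant size. We extend the hidden derivative method of Brakensiek et al.~\cite{BCP} to a numerator and a denominator together. This gives $\exp(n^{1/3})$ rational functions, even for growing lists and a vanishing gap to capacity (Proposition~\ref{prop:list}).\medskip

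\noindent\textit{Structured terms.} We expand each function in the phases with which it correlates, and control the remainder in $L^2$. The relevant terms form a few well separated Hamming balls. The sum over each ball can be computed exactly, so we lose nothing by summing over exceptional coordinates (Proposition~\ref{prop:exp}).\medskip

\noindent\textit{Uniform terms.} The phases correlating with the derivatives of one function form approximate subgroups of a nilpotent group. A commutator argument reduces these to approximate subgroups of $\F_p^2$. We then use list recovery to show, for $j=2,3,\dots,p-1$ in turn, that most of them overlap substantially with their dilate by $j$. The step for $j$ supplies the short lists needed for $j+1$, and the bound does not deteriorate. This forces a large intersection with a line, and hence correlation with a polynomial phase (Proposition~\ref{prop:step}).\medskip

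\noindent\textit{Combining the estimates.} Each of the last two estimates feeds the other, and one round adds about $t/2$ coordinates. A round changes the precision exponent and the number of exceptional coordinates only by absolute constant factors. After $O(n/t)$ rounds the loss is $2^{O(n/t)}$, and it has to stay below $(\log n)/m$.

\subsection{Related Works}

\paragraph{Leakage attacks} Over fields of characteristic two, the repair schemes of Guruswami and Wootters~\cite{GW} can recover the secret from one bit per share, so some assumption on the field is needed. Over prime fields, the limits relevant here are the attacks of Nielsen and Simkin~\cite{NS} and of Boudgoust and Simkin~\cite{BS} mentioned above.

\paragraph{List recovery of Reed--Solomon codes} Brakensiek et al.~\cite{BCP} reached list decoding capacity over prime fields by interpolating with hidden derivatives and solving the resulting differential equation as in Kopparty~\cite{Kop}. Jeronimo~\cite{Jer} proved list recovery bounds independent of the field size, and Nguyen~\cite{Ngu} tracked their dependence on the input lists. Appendix~\ref{app:list} builds on this method and proves the version we need in full.

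\paragraph{Inverse theorems} Applying the Balog--Szemer\'edi--Gowers theorem to the frequencies of derivatives is an idea of Gowers~\cite{Gow}. We use Tao's noncommutative form of that theorem~\cite{Tao}. Our commutator step is a variant of the symmetry argument of Green and Tao~\cite{GT}.

\section{Preliminaries}

\textit{Notations.} Logarithms are natural, $[n]=\{1,\dots,n\}$, $p>n$ is a prime, and $e_p(z)=\exp(2\pi\mathrm iz/p)$. Averages over finite sets are uniform, and norms and inner products of functions on $\F_p$ are taken with respect to the uniform measure. We write $\partial_yu(x)=u(x+y)\overline{u(x)}$. The points $\alpha_1,\dots,\alpha_n\in\F_p^*$ are distinct. For $J\subseteq[n]$, put $\Pi_J(T)=\prod_{i\in J}(T-\alpha_i)$. All implied constants are absolute.

\subsection{Shamir's Scheme and Leakage Resilience}

\begin{definition}[Shamir's secret sharing scheme]
Put $k=t-1$. To share $s\in\F_p$, the dealer picks a uniform polynomial $X\in\F_p[T]$ of degree less than $k$ and gives party $i$ the share $\mathsf{share}(s)_i=s+\alpha_iX(\alpha_i)$.
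\end{definition}

\begin{definition}[Local leakage resilience]
The scheme is \emph{$\epsilon$-resilient against $m$-bit local leakage} if, for all maps $\Lambda_1,\dots,\Lambda_n:\F_p\to\{0,1\}^m$ and all secrets $s_1,s_2$, the distributions of $(\Lambda_i(\mathsf{share}(s_1)_i))_i$ and $(\Lambda_i(\mathsf{share}(s_2)_i))_i$ have statistical distance at most $\epsilon$. The statistical distance $\SD$ is half the $\ell_1$ distance.
\end{definition}

Throughout, $X$ is uniform of degree less than $k$ and $X_i=X(\alpha_i)$. Any $k$ of the $X_i$ are independent and uniform. For $I\subseteq[n]$ and functions $f_i:\F_p\to\mathbb C$, put
\[
\Gamma_I(\mathbf f)=\E_X\prod_{i\in I}f_i(X_i).
\]

\subsection{Choice of Parameters}

Fix $0<\varepsilon<1$ and $m\ge1$, assume $t\ge4$, and set
\[
d=\Bigl\lceil\frac{n}{\lfloor k/2\rfloor}\Bigr\rceil,\qquad \kappa=\lceil k/2\rceil,\qquad M=K_0^d/\varepsilon,\qquad L=\exp(n^{1/3}).
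\]
Here $K_0$ is an absolute constant that is large compared with all numerical and implied constants below, none of which depends on it. \emph{All lemmas and propositions are stated under the assumption}
\begin{equation}\label{eq:standing}
mM^6\le\log n,
\end{equation}
which will follow from the hypothesis of Theorem~\ref{thm:main}. In particular $n$ is large. For $1\le D\le d$, define
\[
r_D=54^{D-1}\lceil n/M\rceil,\qquad b_D=3\cdot6^{d-D}m,\qquad \theta_D=\exp(-M^3b_D).
\]
Since $k\ge2n/d$ and $3\le b_D\le mM$, we have
\begin{equation}\label{eq:facts}
\frac nM\le r_D\le\min\Bigl\{\frac{\varepsilon k}{100},\frac{n}{25\sqrt M}\Bigr\},\qquad \theta_D\ge n^{-1/M^2},\qquad \kappa\ge\frac nd,\qquad L^d\le e^{\sqrt n}.
\end{equation}

\subsection{Polynomial Phases}

Let $\cP_D$ be the space of polynomials in $\F_p[x]$ of degree at most $D$ with zero constant term. A polynomial with a constant term is identified with the element of $\cP_D$ obtained by dropping that term. For $f:\F_p\to\mathbb C$, define
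\[
\widehat f(P)=\E_xf(x)e_p(-P(x)),\qquad \beta_D(f)=\max_{P\in\cP_D}|\widehat f(P)|.
\]
Weil's bound~\cite[Theorem 5.38]{LN} states that $|\E_xe_p(P(x))|\le(d-1)/\sqrt p$ for every nonzero $P\in\cP_d$.

\begin{lemma}\label{lem:bessel}
If $\cL\subseteq\cP_d$ and $|\cL|\le\sqrt p/d$, then
\[
\sum_{P\in\cL}|\widehat f(P)|^2\le2\|f\|_2^2,\qquad \Bigl\|\sum_{P\in\cL}\widehat f(P)e_p(P)\Bigr\|_2\le2\|f\|_2 .
\]
If $\tau>0$ and $\|f\|_2\le\tau n^{1/10}$, then at most $2\|f\|_2^2/\tau^2$ polynomials $P\in\cP_d$ satisfy $|\widehat f(P)|\ge\tau$.
\end{lemma}

\begin{proof}
By Weil's bound, the Gram matrix of the functions $e_p(P)$, $P\in\cL$, has operator norm at most $2$. This gives both inequalities. If the last claim failed, then $\lfloor2\|f\|_2^2/\tau^2\rfloor+1\le\sqrt p/d$ of these polynomials would violate the first inequality.
\end{proof}

For linear phases the next bound goes back to~\cite{BDIR}, and for polynomial phases with $m=1$ it is in~\cite{ZWK2}. The proof is in Appendix~\ref{app:gamma}.

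\begin{lemma}\label{lem:gamma}
Let $\Lambda:\F_p\to\{0,1\}^m$, and let $f_z$ be the indicator function of $\Lambda^{-1}(z)$. Every nonzero $P\in\cP_d$ satisfies $\sum_z|\widehat{f_z}(P)|\le\gamma_m+2d/\sqrt p$.
\end{lemma}

\subsection{List Recovery with an Unknown Denominator}

The following bound is proved in Appendix~\ref{app:list}.

\begin{proposition}\label{prop:list}
Let $S_1,\dots,S_n\subseteq\F_p$, and suppose that all but at most $n/\sqrt M$ of these sets have size at most $n^{1/M}$. There is a set $\mathcal Y\subseteq\F_p^n$ with $|\mathcal Y|\le L$ and the following property. Suppose that $\boldsymbol\lambda\in\prod_iS_i$ and that a nonzero polynomial $V$ of degree at most $n/\sqrt M$ satisfies
\begin{equation}\label{eq:dual}
\sum_{i=1}^n\lambda_iV(\alpha_i)Z(\alpha_i)=0\qquad\text{whenever }\deg Z<\kappa .
\end{equation}
Then some member of $\mathcal Y$ agrees with $\boldsymbol\lambda$ at every $i$ with $V(\alpha_i)\ne0$.
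\end{proposition}

\subsection{Other Useful Results}

Let $\bP=(P_1,\dots,P_n)\in\cP_d^n$, with $P_i=\sum_j\lambda_{i,j}x^j$. Tuples indexed by a subset of $[n]$ are extended by zero. Put
\[
\varphi_j(Z)=\sum_{i=1}^n\lambda_{i,j}Z(\alpha_i),\qquad \Phi_{\bP}(X)=\sum_{i=1}^nP_i(X_i)=\sum_{j\ge1}\varphi_j(X^j).
\]

\begin{definition}[Rank]
A \emph{$\rho$-witness} for $\bP$ is a nonzero polynomial $V$ of degree at most $\rho$ such that $\varphi_j(VZ)=0$ whenever $j\ge1$ and $\deg Z\le j(k-1)-\rho$. If one exists, we say that $\bP$ has \emph{rank at most $\rho$}.
\end{definition}

When $\rho\le k-\kappa$, each coefficient vector $(\lambda_{i,j})_i$ satisfies \eqref{eq:dual} with this $V$.

\begin{lemma}\label{lem:rank}
Let $V$ be a $\rho$-witness for $\bP$.
\begin{itemize}
\item[(a)] The tuples with $\rho$-witness $V$ form a linear space. It contains all tuples supported on $\{i:V(\alpha_i)=0\}$, and it is preserved by the shift $P_i(x)\mapsto P_i(x+h(\alpha_i))$ whenever $\deg h<k$.
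\item[(b)] If $V'\ne0$ and $\deg V'\le\rho'$, then $VV'$ is a $(\rho+\rho')$-witness for $\bP$. Hence rank is subadditive, and changing $w$ entries raises it by at most $w$.
\item[(c)] We have $\Phi_{\bP}(X+VZ)=\Phi_{\bP}(X)$ whenever $\deg X<k$ and $\deg Z<k-\rho$.
\item[(d)] The number of nonzero entries of $\bP$ is at most $\rho$ or greater than $k-\rho$.
\end{itemize}
\end{lemma}

\begin{proof}
The shift replaces $\varphi_l(Z)$ by $\sum_{j\ge l}\binom jl\varphi_j(h^{j-l}Z)$, and $\deg h^{j-l}\le(j-l)(k-1)$. The rest of (a) and (b) is immediate. For (c), the difference $(X+VZ)^j-X^j$ is $V$ times a polynomial of degree at most $j(k-1)-\rho$. For (d), suppose that the support $J$ has size at most $k-\rho$. Taking $Z=\Pi_{J\setminus\{i\}}$ shows that $V(\alpha_i)=0$ for each $i\in J$, so $|J|\le\rho$.
\end{proof}

The next lemma is a quantitative form of the common denominator condition of~\cite{ZWK2}. It is proved in Appendix~\ref{app:weyl}.

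\begin{lemma}\label{lem:weyl}
Let $q\ge1$ be an integer, let $J\subseteq[n]$ satisfy $|J|+8^dq\le k/4$, and let $\|u_i\|_2\le1$ for $i\in J$. If $\bP\in\cP_d^n$ and
\[
\Bigl|\E_X\,e_p(\Phi_{\bP}(X))\prod_{i\in J}u_i(X_i)\Bigr|\ge p^{-q},
\]
then $\bP$ has rank at most $|J|+8^dq$.
\end{lemma}

We also use the following two published results.

\begin{theorem}[{\cite[Theorems 4.6 and 5.2]{Tao}}]\label{thm:bsg}
Let $A$ be a finite nonempty subset of a group, and let $R\ge2$. Suppose that $g_1^{-1}g_2=g_3^{-1}g_4$ has at least $|A|^3/R$ solutions in $A$. Then there are a finite set $H=H^{-1}$ and a group element $g$ with $|A\cap gH|\ge R^{-O(1)}|A|$ and $|H^{16}|\le R^{O(1)}|A|$.
\end{theorem}

\begin{theorem}[\cite{RBG}]\label{thm:zero}
Consider $N$ polynomials of degree at most $\Delta$ in $v$ variables over any field. As the point of evaluation varies, the set of those polynomials that vanish takes at most $\binom{N\Delta+v}{v}$ values.
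\end{theorem}

\section{Bounds for Structured Terms}

We will prove the following statement by induction on $D$.

\begin{definition}
For $1\le D\le d$, the statement $\Inv(D)$ is as follows. Let $I\subseteq[n]$ with $|I|\le D\lfloor k/2\rfloor$, and let $\|u_i\|_2\le1$ and $\|u_i\|_\infty\le\theta_D^{-3}$ for $i\in I$. If more than $r_D$ of these functions satisfy $\beta_D(u_i)\le\theta_D$, then $|\Gamma_I(\mathbf u)|\le e^{-2b_Dn}$.
\end{definition}

This section shows that $\Inv(D)$ gives an expansion of $\Gamma_I$ with few terms.

\begin{proposition}\label{prop:exp}
Assume $\Inv(D)$, and write $r=r_D$, $b=b_D$, $\theta=\theta_D$. Let $|I|\le D\lfloor k/2\rfloor$. For $i\in I$, let $\cL_i\subseteq\cP_D$ contain $0$ and have size at most $\theta^{-3}$. Then there are a set $\cC\subseteq\prod_{i\in I}\cL_i$ and sets $J_{\bP}\subseteq I$, $\bP\in\cC$, with the following properties.
\begin{itemize}
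\item[(a)] We have $|\cC|\le L^d$, $\mathbf 0\in\cC$, $J_{\mathbf0}=\emptyset$, and $|J_{\bP}|\le2r$. Each $\bP\in\cC\setminus\{\mathbf0\}$ has more than $k-4r$ nonzero entries.
\item[(b)] Suppose that $\|f_i\|_2\le1$, $\|f_i\|_\infty\le\theta^{-1}$, and $|\widehat{f_i}(P)|\le\theta$ for all $i\in I$ and $P\in\cP_D\setminus\cL_i$. Then
\[
\Bigl|\Gamma_I(\mathbf f)-\sum_{\bP\in\cC}\Theta_{\bP}(\mathbf f)\Bigr|\le e^{-bn},\quad\text{where}\quad
\Theta_{\bP}(\mathbf f)=\E_X\prod_{i\in I\setminus J_{\bP}}\widehat{f_i}(P_i)e_p(P_i(X_i))\prod_{i\in J_{\bP}}f_i(X_i).
\]
\end{itemize}
\end{proposition}

Since the $X_i$ with $i\in J_{\bP}$ are independent, the main terms satisfy
\begin{equation}\label{eq:theta}
\Theta_{\mathbf0}(\mathbf f)=\prod_{i\in I}\E f_i,\qquad |\Theta_{\bP}(\mathbf f)|\le\prod_{i\in I\setminus J_{\bP}}|\widehat{f_i}(P_i)|\prod_{i\in J_{\bP}}\|f_i\|_1 .
\end{equation}

\begin{proof}
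Among the tuples in $\prod_i\cL_i$ of rank at most $2r$, choose a maximal family $\cC$ that contains $\mathbf0$ and has pairwise Hamming distances greater than $4r$. By Lemma~\ref{lem:rank}(b) and (d), these distances exceed $k-4r$. Fix a $2r$-witness $V_{\bP}$ for each $\bP\in\cC$, with $V_{\mathbf0}=1$, and put $J_{\bP}=\{i\in I:V_{\bP}(\alpha_i)=0\}$.

Apply Proposition~\ref{prop:list} once for each of the $D$ coefficients. It assigns to each $\bP\in\cC$ one of at most $L^D$ tuples, which agrees with $\bP$ on $I\setminus J_{\bP}$. Two members of $\cC$ with the same assigned tuple differ in at most $4r$ places, so they are equal. This proves (a).

For (b), write
\[
f_i=\sum_{P\in\cL_i}\widehat{f_i}(P)e_p(P)+u_i .
\]
By Lemma~\ref{lem:bessel}, the function $u_i$ and every partial sum over $\cL_i$ have $L^2$ norm at most $3$. They also have $L^\infty$ norm at most $3\theta^{-3}$. Weil's bound gives $\beta_D(u_i)\le\theta+\theta^{-3}d/\sqrt p\le3\theta$. So $\Inv(D)$ applies to these functions after division by $3$.

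Expanding the product gives $\Gamma_I(\mathbf f)=\sum_\omega G(\omega)$. Here $\omega$ ranges over the words in $\prod_i(\cL_i\cup\{*\})$, and a star at $i$ selects $u_i$. Call $\omega$ \emph{heavy} if it has more than $r$ stars. Let $\mathcal B(\bP)$ be the set of words within distance $5r$ of $\bP\in\cC$. These balls are disjoint because $10r\le k-4r$. Hence $\Gamma_I(\mathbf f)$ differs from the sum over the balls by three sums: over all heavy words, over the heavy words in the balls, and over the remaining words outside the balls.

\textit{Heavy words.} Group all heavy words by their set of stars. Group the heavy words in $\mathcal B(\bP)$ by their set of stars and by the set of other places where they differ from $\bP$. There are at most $2^n+|\cC|3^n\le4^n$ groups in total. The sum over a group is $\Gamma_I$ of a tuple consisting of more than $r$ functions $u_i$ and of partial sums. By $\Inv(D)$, the first two sums contribute at most $12^ne^{-2bn}$ in absolute value.

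\textit{Other words outside the balls.} Suppose that $\omega$ is not heavy and $|G(\omega)|\ge3^n\theta^{4n}$. Replace its stars by $0$, and apply Lemma~\ref{lem:weyl} with $q=\lceil4n/M^2\rceil$, for which $p^{-q}\le\theta^{4n}$. The resulting tuple lies in $\prod_i\cL_i$ and has rank at most $r+8^dq\le2r$. By maximality it is within distance $4r$ of $\cC$, so $\omega$ lies in a ball. The third sum is therefore at most $(2\theta^{-3})^n3^n\theta^{4n}=(6\theta)^n$ in absolute value. Since $b\ge3$, we have $12^ne^{-2bn}+(6\theta)^n\le e^{-bn}$.

\textit{The sum over a ball.} Fix $\bP\in\cC$. Put $c_i=\widehat{f_i}(P_i)$ and $\psi_i=f_ie_p(-P_i)-c_i$, so that $\E\psi_i=0$. Grouping words by the set $J$ where they differ from $\bP$ gives
\[
\sum_{\omega\in\mathcal B(\bP)}G(\omega)=\sum_{J\subseteq I,\ |J|\le5r}\ \prod_{i\in I\setminus J}c_i\cdot\E_X\Bigl[e_p(\Phi_{\bP}(X))\prod_{i\in J}\psi_i(X_i)\Bigr].
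\]
Suppose that $i\in J\setminus J_{\bP}$, and add to $X$ a uniform scalar multiple of $V_{\bP}\Pi_{J\setminus\{i\}}$. By Lemma~\ref{lem:rank}(c) this does not change $\Phi_{\bP}(X)$. It also fixes the coordinates in $J\setminus\{i\}$, while it makes $X_i$ uniform. So the term indexed by $J$ vanishes. The terms with $J\subseteq J_{\bP}$ add up to $\Theta_{\bP}(\mathbf f)$.
\end{proof}

\section{Bounds for Uniform Terms}

In this section $1\le D<d$, and we deduce $\Inv(D+1)$ from $\Inv(D)$. We first study the derivatives of a single function and then use the code to link the coordinates.

\subsection{The Derivatives of One Function}

Let $\mathcal G=\F_p\times\cP_D$, with the group law
\[
(y,Q)(y',Q')=\bigl(y+y',\ Q(x)+Q'(x+y)\bigr).
\]
The unitary operators $\sT_{(y,Q)}u(x)=e_p(-Q(x))u(x+y)$ satisfy $\sT_g\sT_{g'}=\sT_{gg'}$ up to a scalar of modulus one. Moreover $\langle\sT_{(y,Q)}u,u\rangle=\widehat{\partial_yu}(Q)$. Each $P\in\cP_{D+1}$ defines an injective homomorphism
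\[
\iota_P:\F_p^2\to\mathcal G,\qquad \iota_P(y,\xi)=\bigl(y,\ P(x+y)-P(x)+\xi x\bigr).
\]
In both $\mathcal G$ and $\F_p^2$ we write $\pr$ for the first coordinate. A \emph{fiber} of a set is its intersection with a level set of $\pr$. For $j\in\F_p$, the notation $jF$ always means the dilate $\{jz:z\in F\}$.

In this subsection, assume $\|u\|_2\le1$, $\|u\|_\infty\le n^{1/M}$, and $n^{-1/M}\le\tau\le1/2$. Define
\[
A(u,\tau)=\bigl\{(y,Q)\in\mathcal G:\ |\widehat{\partial_yu}(Q)|\ge\tau,\ \|\partial_yu\|_2^2\le1/\tau\bigr\}.
\]
By Lemma~\ref{lem:bessel}, its fibers have size at most $2\tau^{-3}$. Note also that $\E_y\|\partial_yu\|_2^2=\|u\|_2^4\le1$.

\begin{lemma}\label{lem:pieces}
After removing fewer than $\tau p$ elements, $A(u,\tau)$ can be partitioned into at most $\tau^{-O(1)}$ \emph{pieces}. Each piece has the form $a\,\iota_P(E)$, with $a\in\mathcal G$, $P\in\cP_{D+1}$, and $E\subseteq\F_p^2$, and with $F=E-E$ it satisfies
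\[
|\pr(E)|\ge\tau^{O(1)}p,\qquad |F+F+F+F|\le\tau^{-O(1)}p .
\]
\end{lemma}

\begin{proof}
Since $|A(u,\tau)|\le2\tau^{-3}p$, it is enough to find one piece inside any $A\subseteq A(u,\tau)$ with $|A|\ge\tau p$. We can then remove pieces one at a time.

Choose scalars $c_g$ of modulus one with $c_g\langle\sT_gu,u\rangle\ge\tau$ for $g\in A$. Then
\[
\tau^2\le\bigl\|\E_{g\in A}c_g\sT_gu\bigr\|_2^2\le\E_{g,g'\in A}|\langle\sT_{g^{-1}g'}u,u\rangle| .
\]
So for at least a $\tau^2/2$ fraction of the pairs, $g^{-1}g'$ lies in the set of $g''$ with $|\langle\sT_{g''}u,u\rangle|\ge\tau^2/2$. By Lemma~\ref{lem:bessel}, that set has size at most $\sum_y8\tau^{-4}\|\partial_yu\|_2^2\le8\tau^{-4}p$. By Cauchy--Schwarz, $g_1^{-1}g_2=g_3^{-1}g_4$ has at least $\tau^8|A|^4/(32p)\ge\tau^9|A|^3/32$ solutions in $A$. Theorem~\ref{thm:bsg} gives $H=H^{-1}$ and $g$ such that $|H^{16}|\le\tau^{-O(1)}p$ and the set $Y=g^{-1}A\cap H$ has size at least $\tau^{O(1)}p$.

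The fibers of $Y$ have size at most $2\tau^{-3}$, so $|\pr(H)|\ge\tau^{O(1)}p>1$. Hence every fiber of $H^3$ has size at most $|H^4|/|\pr(H)|\le\tau^{-O(1)}$. Pick $g_0=(y_0,Q_0)\in H$ with $y_0\ne0$. The conjugates $zg_0z^{-1}$, $z\in Y$, lie in one fiber of $H^3$. They are therefore equal for all $z$ in a set $Y'\subseteq Y$ of size at least $\tau^{O(1)}p$. Fix $z_0\in Y'$. Then every element of $z_0^{-1}Y'$ commutes with $g_0$.

Since $D+1<p$, we can write $g_0=\iota_P(y_0,0)$ with $P\in\cP_{D+1}$. Every element of $\mathcal G$ has the form $(0,R)\iota_P(y,0)$. It commutes with $g_0$ exactly when $R(x+y_0)-R(x)$ is constant, that is, when $\deg R\le1$. Thus $z_0^{-1}Y'=\iota_P(E)$ for some $E\subseteq\F_p^2$. The set $gY'=gz_0\,\iota_P(E)$ is the required piece, because $|\pr(E)|\ge\tau^3|Y'|/2$ and $\iota_P(F+F+F+F)\subseteq H^{16}$.
\end{proof}

\begin{lemma}\label{lem:line}
Consider a piece as in Lemma~\ref{lem:pieces}, and put $\delta(j)=|F\cap jF|/p$ for $1\le j<p$.
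\begin{itemize}
\item[(a)] We have $\delta(1)\ge\tau^{O(1)}$, and the fibers of $F$ have size at most $\tau^{-O(1)}$.
\item[(b)] For $2\le j<p$, the fibers of $F+jF$ have size at most $\tau^{-O(1)}/\max\{\delta(j-1),\delta(j)\}$.
\item[(c)] If $\sigma\ge n^{-1/M}$ and $\delta(j)\ge\sigma$ for at least half of all $j$, then $\beta_{D+1}(u)^2\ge\sigma\tau^{O(1)}$.
\end{itemize}
\end{lemma}

\begin{proof}
The set $F$ is symmetric, contains $0$, and contains a translate of $E$. The fibers of any $S\subseteq\F_p^2$ have size at most $|S+F|/|\pr(E)|$. These facts give (a).

For (b), let $j'\in\{j-1,j\}$. Then $F+jF+F$ is contained in $S'=(F+F+F)+j'F$. Any representation $z_1+z_2$ of an element of $S'$ yields the representations $(z_1+z)+(z_2-z)$, $z\in F\cap j'F$. Hence
\[
|S'|\cdot|F\cap j'F|\le|F+F+F+F|\cdot|F+F|\le\tau^{-O(1)}p^2 .
\]
The fibers of $F+jF$ have size at most $|S'|/|\pr(E)|\le\tau^{-O(1)}/\delta(j')$.

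For (c), at least $\sigma p(p-1)/2$ pairs $(z,j)$ satisfy $z\in F$ and $j^{-1}z\in F$. Only $p-1$ of them have $z=0$, and $|F|\le\tau^{-O(1)}p$. So some line $N$ through the origin has $|N\cap F|\ge\sigma\tau^{O(1)}p$. This exceeds the size of any fiber of $F$, so $N=\{(y,cy):y\in\F_p\}$ for some $c$. The set $E$ meets at most $|E+F|/|N\cap F|\le\tau^{-O(1)}/\sigma$ cosets of $N$. Some coset $z_0+N$ therefore contains at least $\sigma\tau^{O(1)}p$ points of $E$.

Put $\widetilde P=P+cx^2/2\in\cP_{D+1}$, so that $\iota_P(y,cy)=\iota_{\widetilde P}(y,0)$. Put also $\widetilde u=e_p(-\widetilde P)u$ and $v=e_p(-\widetilde P)\,\sT_{a\iota_P(z_0)}^{-1}u$. Whenever $z_0+(y,cy)\in E$, the definition of $A(u,\tau)$ gives $|\langle\widetilde u(\cdot+y),v\rangle|\ge\tau$. By Parseval's identity and $\|v\|_2\le1$,
\[
\sigma\tau^{O(1)}\le\E_y|\langle\widetilde u(\cdot+y),v\rangle|^2=\sum_{\xi\in\F_p}|\widehat u(\widetilde P+\xi x)|^2\,|\widehat v(\xi x)|^2\le\beta_{D+1}(u)^2.\qedhere
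\]
\end{proof}

\subsection{The Inductive Step}

\begin{proposition}\label{prop:step}
For $1\le D<d$, the statement $\Inv(D)$ implies $\Inv(D+1)$.
\end{proposition}

\begin{proof}
Write $r=r_D$, $b=b_{D+1}$, and $\theta=\theta_{D+1}$. Then $r_{D+1}=54r$, $b_D=6b$, and $\theta_D=\theta^6$. Let $I$ and $\mathbf u$ be as in $\Inv(D+1)$, and let $\mathcal U\subseteq I$ consist of $54r+1$ indices with $\beta_{D+1}(u_i)\le\theta$. Suppose, for a contradiction, that $|\Gamma_I(\mathbf u)|>e^{-2bn}$.

\textit{Step 1: Differencing.} Since $|\mathcal U|\le\lfloor k/2\rfloor$, we can choose $B\subseteq I\setminus\mathcal U$ with $|B|\le\lfloor k/2\rfloor$ such that $I'=I\setminus B$ has size at most $D\lfloor k/2\rfloor$. Let $W=\{\Pi_BZ:\deg Z<\kappa\}$, and write $h_i=h(\alpha_i)$ for $h\in W$. For uniform $h\in W$, any $\kappa$ or fewer of the $h_i$ with $i\in I'$ are independent and uniform.

The product $\prod_{i\in B}u_i(X_i)$ is invariant under $W$ and has $L^2$ norm at most $1$. By Cauchy--Schwarz,
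\[
|\Gamma_I(\mathbf u)|^2\le\E_X\Bigl|\E_{h\in W}\prod_{i\in I'}u_i(X_i+h_i)\Bigr|^2=\E_{h\in W}\Bigl[\Gamma_{I'}(\mathbf f^h)\prod_{i\in I'}w_i(h_i)\Bigr],
\]
where $w_i(y)=(1+\|\partial_yu_i\|_2^2)^{1/2}$ and $f_i^h=\partial_{h_i}u_i/w_i(h_i)$.

We bound the weights by a convexity argument as in~\cite{Ngu}. The Fourier coefficient of $w_i^2/2$ at $\xi$ is $\frac12\bigl(1_{\xi=0}+|\widehat{|u_i|^2}(\xi x)|^2\bigr)$. These numbers lie in $[0,1]$, and their sum is at most $\theta^{-6}\le\lfloor n^{1/M}\rfloor$. As a function of $\xi$ they are therefore a convex combination of indicators of sets of size at most $n^{1/M}$. By orthogonality, $\E_h\prod_i(w_i(h_i)^2/2)$ is the sum of the products of these coefficients over all $\boldsymbol\xi$ for which $\lambda_i=\xi_i\Pi_B(\alpha_i)$ satisfies \eqref{eq:dual} with $V=1$. Proposition~\ref{prop:list} gives $\E_h\prod_iw_i(h_i)^2\le2^nL\le4^n$. A second use of Cauchy--Schwarz yields
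\[
\E_{h\in W}|\Gamma_{I'}(\mathbf f^h)|^2\ge4^{-n}e^{-8bn}.
\]

\textit{Step 2: Expanding the derivatives.} We have $\|f_i^h\|_2\le1$ and $\|f_i^h\|_\infty\le\theta_D^{-1}$. For each $h$, apply Proposition~\ref{prop:exp} with $\cL_i=\{0\}\cup\{P\in\cP_D:|\widehat{f_i^h}(P)|>\theta_D\}$. These lists are small enough by Lemma~\ref{lem:bessel}. By \eqref{eq:theta} we get $|\Gamma_{I'}(\mathbf f^h)|\le L^d+1\le2^n$. Since $e^b\ge16$, it follows that $|\Gamma_{I'}(\mathbf f^h)|\ge e^{-5bn}$ for at least an $e^{-10bn}$ fraction of all $h$. For each such $h$, the expansion provides a tuple $\mathbf Q(h)\in\cP_D^{I'}$ of rank at most $2r$ and a set $J$ of size at most $2r$ with
\[
\prod_{i\in I'\setminus J}|\widehat{f_i^h}(Q_i(h))|\ge e^{-6bn}.
\]
Put $\tau=e^{-12bM}$. Every factor is at most $1$, so at most $r$ factors are smaller than $\tau$. As $w_i\ge1$, we have $|\widehat{\partial_{h_i}u_i}(Q_i(h))|\ge\tau$ for all but $3r$ indices $i\in I'$.

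\textit{Step 3: Fixing the pieces.} Apply Lemma~\ref{lem:pieces} to each $A(u_i,\tau)$. Call $y$ \emph{bad for $i$} if $\|\partial_yu_i\|_2^2>1/\tau$ or if $y$ is the first coordinate of a removed element. At most $2\tau p$ values are bad for $i$. The probability that $h_i$ is bad for $r$ or more indices $i\in I'$ is at most $2^n(2\tau)^r\le e^{-11bn}$. Thus, for at least an $e^{-11bn}$ fraction of all $h$, the pair $(h_i,Q_i(h))$ lies in a piece for all but $4r$ indices.

By the pigeonhole principle, there are a set $I_0\subseteq I'$ with $|I'\setminus I_0|\le4r$, pieces $a_i\iota_{P_i}(E_i)$ for $i\in I_0$, and a set $\mathcal H\subseteq W$ of density at least $\tau^{O(n)}$, such that
\[
(h_i,Q_i(h))=a_i\,\iota_{P_i}(z_i(h))\quad\text{with }z_i(h)\in E_i\qquad(h\in\mathcal H,\ i\in I_0).
\]
Reset $Q_i(h)=0$ for $i\notin I_0$. Then $\mathbf Q(h)$ has rank at most $6r$. Let
\[
\cZ=\{(z_i(h))_{i\in I_0}:h\in\mathcal H\},\qquad W_0=\{(h_i)_{i\in I_0}:h\in W\}.
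\]
We have $|\cZ|\ge\tau^{O(n)}|W_0|$. For any linear combination of elements of $\cZ$, the vector of first coordinates lies in $W_0$. Put $F_i=E_i-E_i$ and $\delta_i(j)=|F_i\cap jF_i|/p$.

\textit{Step 4: Passing through all dilations.} Let $\sigma=\tau^{C_1M}$, where $C_1$ is an absolute constant fixed below. Since $M$ is large compared with $C_1$, any quantity $\sigma\tau^{O(1)}=\exp(-O(bM^2))$ exceeds $\theta$. We claim that
\begin{equation}\label{eq:claim}
N_j=\{i\in I_0:\delta_i(j)<\sigma\}\quad\text{has size at most }25r\quad\text{for all }1\le j<p .
\end{equation}
By Lemma~\ref{lem:line}(a), $N_1$ is empty if $C_1$ is large. Let $j\ge2$, and assume the claim for $j-1$. Let $\Xi$ be the set of $\boldsymbol\xi\in\F_p^{I_0}$ such that $((0,\xi_i))_i\in(\cZ-\cZ)+j(\cZ-\cZ)$. We bound $|\Xi|$ from both sides.

For the lower bound, put $\mathcal O=(\cZ-\cZ)\cap j(\cZ-\cZ)$, and let $J'\subseteq I_0$ have size at most $\kappa$. The $i$-th entry of an element of $\mathcal O$ lies in $F_i\cap jF_i$. By independence on $J'$, there are at most $|W_0|\prod_{i\in J'}\delta_i(j)$ choices for the vector of first coordinates. By Lemma~\ref{lem:line}(a), each extends to at most $\tau^{-O(n)}$ elements of $\mathcal O$. Every element of $\cZ+j\cZ$ has at most $|\mathcal O|$ representations. Two such elements with the same first coordinates differ by a vector from $\Xi$. Therefore
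\begin{equation}\label{eq:lower}
|\Xi|\ge\frac{|\cZ+j\cZ|}{|W_0|}\ge\frac{|\cZ|^2}{|W_0|\,|\mathcal O|}\ge\tau^{O(n)}\prod_{i\in J'}\delta_i(j)^{-1}.
\end{equation}

For the upper bound, let $\boldsymbol\xi\in\Xi$ come from $\mathbf z(h^1)-\mathbf z(h^2)+j(\mathbf z(h^3)-\mathbf z(h^4))$. Put $g_l=((h^l_i,Q_i(h^l)))_{i\in[n]}\in\mathcal G^n$. The polynomial part of
\[
g_2^{-1}g_1\,(g_4^{-1}g_3)^j
\]
equals $\xi_ix$ for $i\in I_0$ and is zero elsewhere. The four tuples $\mathbf Q(h^l)$ have a common $24r$-witness, namely the product of their witnesses. By Lemma~\ref{lem:rank}(a), products and inverses of the $g_l$ keep this witness. So $(\xi_ix)_i$ has rank at most $24r$, however large $j$ is.

Moreover, $\xi_i$ lies in $S_i=\{\xi:(0,\xi)\in F_i+jF_i\}$. For $i\in I_0\setminus N_{j-1}$, Lemma~\ref{lem:line}(b) gives $|S_i|\le\tau^{-O(1)}/\sigma\le\theta^{-1}\le n^{1/M}$. Take $S_i=\{0\}$ outside $I_0$. Since $|N_{j-1}|\le25r\le n/\sqrt M$, Proposition~\ref{prop:list} applies. It shows that every $\boldsymbol\xi\in\Xi$ differs from one of $L$ fixed vectors in at most $24r$ places. Choose $J\subseteq I_0$ of size at most $24r$ to maximize $\prod_{i\in J}|S_i|$. Using Lemma~\ref{lem:line}(b) again, now with $\delta_i(j)$, we obtain
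\begin{equation}\label{eq:upper}
|\Xi|\le L\,2^n\prod_{i\in J}|S_i|\le\tau^{-O(n)}\prod_{i\in J}\delta_i(j)^{-1}.
\end{equation}

Suppose that $|N_j|>25r$, and let $J'$ consist of $J$ and $r$ elements of $N_j\setminus J$. Then \eqref{eq:lower} and \eqref{eq:upper} give $\sigma^{-r}\le\tau^{-C_2n}$, where $C_2$ is absolute and does not depend on $C_1$ or $j$. But $\sigma^{-r}\ge\tau^{-C_1n}$. Choosing $C_1>C_2$ gives a contradiction and proves \eqref{eq:claim}.

\textit{Step 5: Conclusion.} By \eqref{eq:claim}, at most $50r$ indices belong to $N_j$ for more than half of all $j$. Since $|\mathcal U\cap I_0|>50r$, some $i\in\mathcal U\cap I_0$ has $\delta_i(j)\ge\sigma$ for at least half of all $j$. Lemma~\ref{lem:line}(c) gives $\beta_{D+1}(u_i)^2\ge\sigma\tau^{O(1)}>\theta\ge\theta^2$. This contradicts $i\in\mathcal U$.
\end{proof}

\section{Proof of the Main Theorem}

We now run the induction and apply the resulting expansion to the leakage distribution.

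\begin{theorem}[Main theorem]\label{thm:main}
There is an absolute constant $K$ such that the following holds. Let $0<\varepsilon<1$, and let $m\ge1$ and $1\le t\le n$ be integers with
\[
m\,(K/\varepsilon^6)^{n/t}\le\log n .
\]
Then, for every prime $p>n$ and all distinct nonzero evaluation points, the $(n,t)$-Shamir's scheme over $\F_p$ is $\gamma_m^{(1-\varepsilon)t}$-resilient against $m$-bit local leakage.
\end{theorem}

\begin{proof}
Take $K=K_0^{30}$. The hypothesis forces $n\ge e^K$ and $t\ge n/\log\log n\ge4$. Then $\lfloor k/2\rfloor\ge t/4$ and $d\le5n/t$, so \eqref{eq:standing} holds.

The statement $\Inv(1)$ is true. Indeed, its coordinates are independent, so $|\Gamma_I(\mathbf u)|=\prod_i|\E u_i|\le\theta_1^{r_1}\le e^{-2b_1n}$. By Proposition~\ref{prop:step}, $\Inv(d)$ holds. Hence Proposition~\ref{prop:exp} applies with $D=d$ and $I=[n]$.

Fix a secret $s$ and leakage maps $\Lambda_i$. For $z\in\{0,1\}^m$, let $f_{i,z}$ be the indicator of $\{x:\Lambda_i(s+\alpha_ix)=z\}$. The leakage equals $(z_1,\dots,z_n)$ with probability $\Gamma_{[n]}((f_{i,z_i})_i)$. Call this distribution $\nu_s$. Let $\nu$ be the product distribution with probabilities $\prod_i\E f_{i,z_i}$, which does not depend on $s$.

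Let $\cL_i$ consist of $0$ and all $P\in\cP_d$ with $|\widehat{f_{i,z}}(P)|>\theta_d$ for some $z$. Since $\sum_z\|f_{i,z}\|_2^2=1$, Lemma~\ref{lem:bessel} gives $|\cL_i|\le1+2\theta_d^{-2}\le\theta_d^{-3}$. The same set $\cC$ thus serves all $2^{mn}$ outputs. Sum the expansion over these outputs, using \eqref{eq:theta}, $\sum_z\|f_{i,z}\|_1=1$, and $b_d=3m$. This gives
\[
2\,\SD(\nu_s,\nu)\le\sum_{\bP\in\cC\setminus\{\mathbf0\}}\ \prod_{i\notin J_{\bP}}\ \sum_z|\widehat{f_{i,z}}(P_i)|+2^{mn}e^{-3mn}.
\]
Each inner sum is at most $1$. For every $\bP\ne\mathbf0$ in $\cC$, at least $k-6r_d$ indices $i\notin J_{\bP}$ have $P_i\ne0$, and Lemma~\ref{lem:gamma} applies to them. By \eqref{eq:facts}, $k-6r_d\ge(1-\varepsilon/2)t$. The triangle inequality now gives, for any two secrets,
\[
\SD(\nu_{s_1},\nu_{s_2})\le L^d\Bigl(\gamma_m+\frac{2d}{\sqrt p}\Bigr)^{k-6r_d}+e^{-2n}\le\exp(n^{2/3})\,\gamma_m^{(1-\varepsilon/2)t}+e^{-2n}.
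\]
Finally, $4^m\le n^{1/10}$ and $\varepsilon t/2\ge n/M$, so $\gamma_m^{\varepsilon t/2}\le\exp(-n^{9/10}/M)\le\frac12\exp(-n^{2/3})$. Also $e^{-2n}\le\frac12(2/\pi)^n\le\frac12\gamma_m^t$. The distance is therefore at most $\gamma_m^{(1-\varepsilon)t}$.
\end{proof}

\begin{corollary}
There is an absolute constant $C$ such that the following holds for all $n\ge3$, all primes $p>n$, and all distinct nonzero evaluation points. The $(n,t)$-Shamir's scheme is $\exp(-4^{-m}t/2)$-resilient against $m$-bit local leakage whenever $mC^{n/t}\le\log n$. This includes the following cases.
\begin{itemize}
\item[(a)] $t\ge Cn/\log\log n$ and $m\le\sqrt{\log n}$. The error is $\exp(-n^{1-o(1)})$, and it is at most $e^{-t/8}$ for $m=1$.
\item[(b)] $t\ge cn$ and $m\le C^{-1/c}\log n$, where $0<c\le1$. The error is at most $\exp(-cn^{9/10}/2)$.
\end{itemize}
\end{corollary}

\begin{proof}
Take $\varepsilon=1/2$ and $C=64K$, and use $\gamma_m\le\exp(-4^{-m})$. In case (a) we have $C^{n/t}\le(\log n)^{(\log C)/C}\le\sqrt{\log n}$. In case (b) we have $C^{n/t}\le C^{1/c}$ and $4^m\le n^{1/10}$.
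\end{proof}

\begin{remark}[The base $\gamma_m$ is optimal]\label{rem:tight}
The standard interval attack (see~\cite{ZWK2} for $m=1$) achieves distance at least $\gamma_m^t/2$. Multiply the first $t$ shares by their Lagrange coefficients to obtain $Y_1,\dots,Y_t$, which are uniform subject to having sum $s$. Regard $Y_i$ as an integer in $[0,p)$, and leak $\lfloor2^mY_i/p\rfloor$. Put $g(y)=\exp(2\pi\mathrm i\lfloor2^my/p\rfloor/2^m)$ and $G(s)=\E\prod_ig(Y_i)$. For odd $p$, summing a geometric series gives
\[
|\E_sG(s)e_p(-s)|=|\E_yg(y)e_p(-y)|^t=\Bigl(\frac{\sin(\pi/2^m)}{p\sin(\pi/(2^mp))}\Bigr)^t\ge\gamma_m^t .
\]
Hence $|G(s)-G(0)|\ge\gamma_m^t$ for some $s$, and then $\SD(\nu_s,\nu_0)\ge\gamma_m^t/2$.
\end{remark}

\begin{thebibliography}{99}
\bibitem{BDIR} F. Benhamouda, A. Degwekar, Y. Ishai, and T. Rabin, ``On the local leakage resilience of linear secret sharing schemes,'' in \emph{CRYPTO 2018}; also \emph{J. Cryptology}, vol.~34, no.~2, 2021.
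\bibitem{Bla} G. R. Blakley, ``Safeguarding cryptographic keys,'' in \emph{AFIPS National Computer Conference}, 1979, pp.~313--317.
\bibitem{BS} K. Boudgoust and M. Simkin, ``Scale, round, break: Simple leakage attacks on secret sharing schemes,'' Cryptology ePrint Archive, Paper 2026/833.
\bibitem{BCP} J. Brakensiek, Y. Chen, A. Putterman, Z. Zhang, and K. Z. Zheng, ``Algorithmic list decoding of Reed--Solomon codes up to capacity,'' arXiv:2609.08005, 2026.
\bibitem{Gow} W. T. Gowers, ``A new proof of Szemer\'edi's theorem for arithmetic progressions of length four,'' \emph{Geom. Funct. Anal.}, vol.~8, pp.~529--551, 1998.
\bibitem{GK} V. Goyal and A. Kumar, ``Non-malleable secret sharing,'' in \emph{STOC 2018}, pp.~685--698.
\bibitem{GT} B. Green and T. Tao, ``An inverse theorem for the Gowers $U^3(G)$ norm,'' \emph{Proc. Edinb. Math. Soc.}, vol.~51, pp.~73--153, 2008.
\bibitem{GW} V. Guruswami and M. Wootters, ``Repairing Reed--Solomon codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, pp.~5684--5698, 2017.
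\bibitem{HMSY} J. Hwang, H. K. Maji, I. D. Shkredov, and X. Ye, ``Local leakage resilience of multiplication-friendly Shamir secret sharing,'' manuscript, 2026.
\bibitem{Jer} F. G. Jeronimo, ``Algorithmic list decoding at capacity and optimal proximity gaps for Reed--Solomon codes,'' arXiv:2609.05870, 2026.
\bibitem{Kas} D. Kasser, ``An improvement upon the bounds for the local leakage resilience of Shamir's secret sharing scheme,'' in \emph{TCC 2024}, pp.~395--422.
\bibitem{KK} O. Klein and I. Komargodski, ``New bounds on the local leakage resilience of Shamir's secret sharing scheme,'' in \emph{CRYPTO 2023}, pp.~139--170.
\bibitem{Kop} S. Kopparty, ``List-decoding multiplicity codes,'' \emph{Theory of Computing}, vol.~11, pp.~149--182, 2015.
\bibitem{LN} R. Lidl and H. Niederreiter, \emph{Finite Fields}, 2nd ed. Cambridge University Press, 1997.
\bibitem{Ngu} H. H. Nguyen, ``Local leakage resilience of Shamir secret sharing: Below half threshold rate,'' arXiv:2610.17711, 2026.
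\bibitem{NS} J. B. Nielsen and M. Simkin, ``Lower bounds for leakage-resilient secret sharing,'' in \emph{EUROCRYPT 2020}, pp.~556--577.
\bibitem{RBG} L. R\'onyai, L. Babai, and M. K. Ganapathy, ``On the number of zero-patterns of a sequence of polynomials,'' \emph{J. Amer. Math. Soc.}, vol.~14, pp.~717--735, 2001.
\bibitem{Sha} A. Shamir, ``How to share a secret,'' \emph{Commun. ACM}, vol.~22, pp.~612--613, 1979.
\bibitem{SW} Y. Sun and M. Wootters, ``Improved local leakage resilience of Shamir secret sharing and worst-case optimal polynomial intersection,'' arXiv:2610.12357, 2026.
\bibitem{Tao} T. Tao, ``Product set estimates for non-commutative groups,'' \emph{Combinatorica}, vol.~28, pp.~547--594, 2008; arXiv:math/0601431.
\bibitem{ZWK1} C. Zhang, X. Wang, and X. Kong, ``An explicit below half threshold bound for the local leakage resilience of Shamir's secret sharing scheme,'' arXiv:2611.12325, 2026.
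\bibitem{ZWK2} C. Zhang, X. Wang, and X. Kong, ``Shamir's secret sharing is locally leakage resilient at any positive reconstruction rate,'' arXiv:2612.37095, 2026.
\end{thebibliography}

\appendices

\section{Proof of the List Recovery Bound}\label{app:list}

Put $\mu=\lfloor n^{1/4}\rfloor$. The \emph{weight} of a monomial $y_1^{e_1}\cdots y_\mu^{e_\mu}$ is $\sum_jje_j$. Let $N(w)$ be the number of monomials of weight at most $w$, and let $N(w,\Delta)$ count those that also have degree at most $\Delta$.

\begin{lemma}\label{lem:monomials}
For all $a,\Delta>0$, there is an integer $w\ge0$ with
\[
N(w,\Delta)\ge\frac{a}{1+a}\,(e\mu)^{-(1+a)\mu/\Delta}\,N(w+\mu).
\]
\end{lemma}

\begin{proof}
Put $c=(1+a)\log(e\mu)/\Delta$, and choose a monomial with probability proportional to $e^{-c\cdot\mathrm{weight}}$. Its expected degree is $\sum_{j\le\mu}(e^{cj}-1)^{-1}\le\log(e\mu)/c=\Delta/(1+a)$. By Markov's inequality, its degree is at most $\Delta$ with probability at least $a/(1+a)$. Hence
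\[
\sum_{w\ge0}e^{-cw}N(w,\Delta)\ge\frac a{1+a}\sum_{w\ge0}e^{-cw}N(w)\ge\frac{a}{1+a}\,e^{-c\mu}\sum_{w\ge0}e^{-cw}N(w+\mu).
\]
All three series converge, so the desired inequality holds for some $w$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:list}]
Put $\rho=n/\sqrt M$, $\ell=n^{1/M}$, and $\eta=1/(20d)$. Let $B=\{i:|S_i|>\ell\}$ and $v_i=\prod_{j\ne i}(\alpha_i-\alpha_j)^{-1}$. By the duality of generalized Reed--Solomon codes, \eqref{eq:dual} means that $\lambda_iV(\alpha_i)=v_iU(\alpha_i)$ for all $i$, for some $U$ with $\deg U<n-\kappa$. Call $Y=U/V\in\F_p(T)$ a \emph{candidate}. We have $\lambda_i=v_iY(\alpha_i)$ whenever $V(\alpha_i)\ne0$. It is therefore enough to show that there are at most $L$ candidates.

Put $S_i'=v_i^{-1}S_i$ for $i\notin B$, and $S_i'=\{0\}$ for $i\in B$. For a polynomial $G$ of degree at most $\mu$, let $U_G=G\Pi_BU$ and $V_G=G\Pi_BV$. For every $i$ there is $c\in S_i'$ with $U_G(\alpha_i)=cV_G(\alpha_i)$. Moreover,
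\[
\deg U_G\le n-n/d+\rho+\mu\le(1-10\eta)n,\qquad \deg V_G\le2\rho+\mu\le\eta^2n/5 .
\]

\textit{Step 1: Interpolation.} Apply Lemma~\ref{lem:monomials} with $(a,\Delta)=(\eta,(1+3\eta)\mu)$ and with $(a,\Delta)=(1,4\mu/\eta)$, obtaining $w$ and $w'$. Let $\mathcal M$ and $\mathcal M'$ be the corresponding sets of monomials of bounded weight and degree, in $y_1,\dots,y_\mu$ and in $z_1,\dots,z_\mu$ respectively. Since $(1+\eta)/(1+3\eta)+\eta/2\le1-\eta$, we have
\[
|\mathcal M||\mathcal M'|\ge\frac{\eta\,\mu^{\eta-1}}{11}\,N(w+\mu)N(w'+\mu).
\]
We look for a nonzero $Q$ in the span of
\[
T^{e_1}y_0^{e_2}z_0^{e_3}\cdot\mathcal M\cdot\mathcal M',\qquad 0\le e_1<\eta\mu n,\quad 0\le e_2<\eta\mu,\quad 0\le e_3<\mu .
\]
For every $i$ and every $c\in S_i'$, we require $Q$ to vanish modulo $\zeta^\mu$ after the substitution
\begin{equation}\label{eq:subst}
T=\alpha_i+\zeta,\qquad y_0=cz_0-\sum_{j=1}^{\mu}(-\zeta)^j(y_j-cz_j).
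\end{equation}
Each new factor $y_j$ or $z_j$ with $j\ge1$ comes with $\zeta^j$. So, modulo $\zeta^\mu$, the two weights increase by less than $\mu$. The degree in $z_0$ stays below $2\mu$. Thus there are at most $2n\ell\mu^2N(w+\mu)N(w'+\mu)$ linear conditions on at least $\eta^2\mu^3n|\mathcal M||\mathcal M'|$ unknowns. The ratio of unknowns to conditions is at least $\eta^3\mu^\eta/(22\ell)$. This exceeds $1$ by \eqref{eq:standing}, since $\mu^\eta\ge n^{1/(100d)}$. Hence $Q$ exists. Its total degree in the variables $y_j,z_j$ is at most $7\mu/\eta\le\sqrt n$.

Now substitute $y_j=U_G^{(j)}/j!$ and $z_j=V_G^{(j)}/j!$. If $U_G-cV_G$ vanishes at $\alpha_i$, then its Taylor expansion at $T$ shows that the second equation in \eqref{eq:subst} holds modulo $(T-\alpha_i)^\mu$. The resulting polynomial in $T$ therefore vanishes to order $\mu$ at each $\alpha_i$. Its degree is at most
\[
\eta\mu n+(1+4\eta)\mu(1-10\eta)n+(5\mu/\eta)(\eta^2n/5)<\mu n,
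\]
so it is zero.

\textit{Step 2: Removing the denominator.} Let $\mathbb K=\F_p(T)$ and $\mathcal R=\mathbb K[\zeta]/(\zeta^{\mu+1})$. The map $\mathsf j(Y)=\sum_{j\le\mu}Y^{(j)}\zeta^j/j!$ is a ring homomorphism from $\mathbb K$ to $\mathcal R$. Regard $Q$ as a polynomial over $\mathbb K$ on $\mathcal R\times\mathcal R$. By Step 1, the polynomial
\[
g\longmapsto Q\bigl(g\,\mathsf j(\Pi_BU),\ g\,\mathsf j(\Pi_BV)\bigr)
\]
vanishes on all $\F_p$-linear combinations of the basis $(T+\zeta)^j$, $0\le j\le\mu$, of $\mathcal R$. Its degree is less than $p$, so it is identically zero. Since $\mathsf j(\Pi_BV)$ is a unit, we get $Q(g\,\mathsf j(Y),g)=0$ for all $g\in\mathcal R$.

The field $\mathbb K$ is infinite, so $Q$ is nonzero at some point whose second component $g_0$ is a unit. Then $y\mapsto Q(g_0y,g_0)$ is a nonzero polynomial that does not depend on $Y$. After rescaling its variables, we obtain a nonzero $Q_0\in\mathbb K[y_0,\dots,y_\mu]$ of degree at most $\sqrt n$ with $Q_0(Y,Y',\dots,Y^{(\mu)})=0$ for every candidate.

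\textit{Step 3: Parametrizing the solutions.} Let $Q_{l+1}$ be the partial derivative of $Q_l$ with respect to its variable of highest index. As the degrees are below $p$, this chain reaches a nonzero element of $\mathbb K$ within $\sqrt n$ steps. So each candidate is a zero of some $Q_l$ but not of $S=Q_{l+1}$. Fix $l$, and let $y_v$ be the highest variable of $Q_l$. On $\mathbb K[y_0,\dots,y_v]$, define
\[
\nabla=\frac{\partial}{\partial T}+\sum_{j<v}y_{j+1}\frac{\partial}{\partial y_j},\qquad \mathcal DR=S\,\nabla R-(\nabla Q_l)\frac{\partial R}{\partial y_v}.
\]
Along such a candidate we have $\nabla Q_l+SY^{(v+1)}=0$, and hence $S\cdot\frac{\mathrm d}{\mathrm dT}R=\mathcal DR$. Put $R_0=y_0$ and $R_{j+1}=S\,\mathcal DR_j-2jR_j\,\mathcal DS$. By induction,
\begin{equation}\label{eq:param}
Y^{(j)}=\frac{R_j}{S^{2j}}(Y,\dots,Y^{(v)}),\qquad \deg R_j\le1+2j\sqrt n .
\end{equation}

\textit{Step 4: Counting.} Discard $Y=0$. Write $Y=U/V$ in lowest terms, and fix also $a=\deg U$ and $a'=\deg V$. Then $a+a'<n-\kappa+\rho<n-2\rho$. Consider the linear system
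\[
\widetilde U\equiv\widetilde V\sum_{j\le a+a'}\frac{Y^{(j)}}{j!}\zeta^j\pmod{\zeta^{a+a'+1}}
\]
in the coefficients of $\widetilde U,\widetilde V\in\mathbb K[\zeta]$, of degrees at most $a$ and $a'$. By comparing degrees, any solution satisfies $\widetilde U\,V(T+\zeta)=\widetilde V\,U(T+\zeta)$. So the solutions are the scalar multiples of $(U(T+\zeta),V(T+\zeta))$. Adding the equation $\widetilde U(\alpha_i-T)=c\widetilde V(\alpha_i-T)$ gives a square system, which is singular exactly when $Y(\alpha_i)=c$.

By \eqref{eq:param}, the determinant of this system, multiplied by a power of $S$, is a fixed polynomial of degree at most $n^3$ evaluated at $(Y,\dots,Y^{(v)})$. There are at most $n^2$ pairs $(i,c)$ with $c\in S_i'$. By Theorem~\ref{thm:zero}, the set of pairs with $Y(\alpha_i)=c$ takes at most $(n^5+1)^{\mu+1}$ values. This set records the value of $Y$ at $n-2\rho>a+a'$ or more points, so it determines $Y$. Summing over $l$, $a$, and $a'$, the number of candidates is at most $1+n^3(n^5+1)^{\mu+1}\le L$.
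\end{proof}

\section{Proof of the Rank Bound}\label{app:weyl}

Let $\psi$ be a linear functional on $\F_p[T]$. Write $\mathrm{rk}_N(\psi)\le\rho$ if there is a nonzero $V$ of degree at most $\rho$ such that $\psi(VZ)=0$ whenever $\deg Z\le N-\rho$. We begin with a classical fact about Hankel matrices, which goes back to Sylvester.

\begin{lemma}\label{lem:hankel}
For $0\le a\le N$, let $H(a)$ be the rank of the pairing $(V,Z)\mapsto\psi(VZ)$ on polynomials with $\deg V\le a$ and $\deg Z\le N-a$. If an integer $\rho$ satisfies $H(a)\le\rho\le\min\{a,N-a\}$ for some $a$, then $\mathrm{rk}_N(\psi)\le\rho$.
\end{lemma}

\begin{proof}
Let $\mathcal K_a$ be the left kernel, so that $H(a)=a+1-\dim\mathcal K_a$. For $0<a<N$, we have $\mathcal K_a+T\mathcal K_a\subseteq\mathcal K_{a+1}$ and $\mathcal K_a\cap T\mathcal K_a\subseteq T\mathcal K_{a-1}$. Hence $\dim\mathcal K_a$ is convex in $a$, and $H$ is concave. Since $H(a)=H(N-a)$, the function $H$ is nondecreasing up to $N/2$. Thus $H(\rho)\le\rho$, which means that $\mathcal K_\rho\ne0$.
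\end{proof}

\begin{lemma}\label{lem:multi}
Let $h_1,\dots,h_j$ be independent uniform polynomials with $\deg h_l\le a_l$, and put $N=\sum_la_l$. Let $q\ge0$ be an integer with $\rho=(2^{j-1}-1)(q+j)\le\min_la_l$. If $\E\,e_p(\psi(h_1\cdots h_j))\ge p^{-q}$, then $\mathrm{rk}_N(\psi)\le\rho$.
\end{lemma}

\begin{proof}
For $j=1$, the functional vanishes in degrees at most $N$, and we take $V=1$. Let $j\ge2$, and put $N'=N-a_j$ and $\rho'=(2^{j-2}-1)(q+j)$. For fixed $h_j$, the average over the other variables lies in $[0,1]$. It is therefore at least $p^{-q-1}$ for at least a $p^{-q-1}$ fraction of all $h_j$. By induction, $\mathrm{rk}_{N'}(\psi(h_j\,\cdot))\le\rho'$ for each such $h_j$.

There are fewer than $p^{\rho'+1}$ choices for the corresponding polynomial $V$. So, for one fixed $V$, the subspace of those $h_j$ with $\psi(Vh_jZ)=0$ for all $\deg Z\le N'-\rho'$ has codimension at most $q+\rho'+2$. Since $q+2\rho'+2\le\rho\le\min_la_l$, this number is at most $\min\{a_j,N'-\rho'\}$. Lemma~\ref{lem:hankel} gives $\mathrm{rk}_{N-\rho'}(\psi(V\,\cdot))\le q+\rho'+2$. Multiplying the two polynomials, we get $\mathrm{rk}_N(\psi)\le q+2\rho'+2\le\rho$.
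\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:weyl}]
We treat the degrees $j=d,d-1,\dots,1$ in turn, starting with $V=\Pi_J$ and $\rho=|J|$. Suppose that $V$ is a multiple of $\Pi_J$ and is a $\rho$-witness for the part of $\bP$ of degree greater than $j$. Let $W=\{VZ:\deg Z<k-\rho\}$. The product $\prod_{i\in J}u_i(X_i)$ is invariant under $W$ and has $L^2$ norm at most $1$. By Cauchy--Schwarz,
\[
p^{-2q}\le\E_{h_1\in W}\E_X\,e_p\bigl(\Phi_{\bP}(X+h_1)-\Phi_{\bP}(X)\bigr).
\]
The terms of degree greater than $j$ cancel, by Lemma~\ref{lem:rank}(c). Apply Cauchy--Schwarz $j-1$ more times, with unrestricted directions $h_2,\dots,h_j$ of degree less than $k$. This gives
\[
p^{-2^jq}\le\E\,e_p\bigl(j!\,\varphi_j(VZh_2\cdots h_j)\bigr),
\]
where $Z$ is uniform of degree less than $k-\rho$. Now apply Lemma~\ref{lem:multi} to $\psi=j!\,\varphi_j(V\,\cdot)$, with $N=j(k-1)-\rho$. Since $(2^{j-1}-1)(2^jq+j)\le4^jq$, it gives $V'$ such that $VV'$ is a $(\rho+4^jq)$-witness for the part of $\bP$ of degree at least $j$.

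Throughout this process, $\rho+4^jq\le|J|+\sum_{l\le d}4^lq\le|J|+8^dq\le k/4$. So the size condition of Lemma~\ref{lem:multi} holds at every step, and the final rank is at most $|J|+8^dq$.
\end{proof}

\section{Proof of the Phase Correlation Bound}\label{app:gamma}

\begin{proof}[Proof of Lemma~\ref{lem:gamma}]
Choose $\vartheta_z\in\mathbb R/\mathbb Z$ with $|\widehat{f_z}(P)|=\E_xf_z(x)\cos(2\pi(P(x)/p-\vartheta_z))$, and put $g(\vartheta)=\max_z\cos(2\pi(\vartheta-\vartheta_z))$. Then $\sum_z|\widehat{f_z}(P)|\le\E_xg(P(x)/p)$.

Let $c_a$, $a\in\mathbb Z$, be the Fourier coefficients of $g$. The points $\vartheta_z$ cut the circle into $2^m$ arcs, whose lengths $l_z\ge0$ add up to $1$. By concavity, $c_0=\sum_z\sin(\pi l_z)/\pi\le\gamma_m$. Since $g$ is $2\pi$-Lipschitz, we have $\sum_aa^2|c_a|^2\le1$. By Cauchy--Schwarz, $\sum_{a\ne0}|c_a|\le2$, and the sum over the nonzero multiples of $p$ is at most $2/p$. Applying Weil's bound to the frequencies not divisible by $p$, we obtain
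\[
\E_xg(P(x)/p)\le\gamma_m+\frac{2(d-1)}{\sqrt p}+\frac2p\le\gamma_m+\frac{2d}{\sqrt p}.\qedhere
\]
\end{proof}

\end{document}
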